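# Sharp Sparsity Thresholds for the Second-Eigenvalue Test of Erdős–Rényi Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential multiple test (SMT) of Jha, Li and Barnett estimates the number of communities in a network by testing whether every fitted block is an Erdős–Rényi graph. For a block of size $N$ and mean degree $\mu$, it compares the scaled second eigenvalue with $2+1/\hat\mu$. Its theory requires $\mu\ge N^{1/3}$, and sparser blocks were left open. We show that this requirement cannot be relaxed. If $1\le\mu=o(N^{1/3})$, the test rejects a true Erdős–Rényi block with probability tending to one at every fixed level. If $\mu\sim cN^{1/3}$, its null limit is the Tracy–Widom law shifted by $3/(4c^2)$. Using a theorem of Huang and Yau, we expand the eigenvalue to all orders for $N^\delta\le\mu\le N^{1/2}$. The expansion begins $2+\mu^{-1}+\frac34\mu^{-2}+\frac{29}8\mu^{-3}$, which corrects the coefficient $-\frac54$ stated in the literature. We prove that no coefficient vanishes and that the series diverges factorially, with exact rate $1/(\log4-1)$. In the same range of degrees, recentring restores the Tracy–Widom limit when $\mu\gg N^{1/6}$, and no function of the edge density does so when $\mu\ll N^{1/6}$.

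## 1. Introduction

### 1.1 Motivation

Jha, Li and Barnett (2022) proposed SMT for large sparse networks, such as those built from single-cell sequencing data, in which the number of communities grows with the network size. More communities mean smaller blocks, and each node then has fewer neighbours in its own block. The sparsity that the block test tolerates therefore limits how many communities SMT can count.

Their analysis requires a block of size $N$ to have edge probability at least $N^{-2/3}$. They name the sparser range, down to logarithmic degree, as a limitation. The restriction might have been harmless, because a test that becomes conservative on sparse blocks still accepts the true model. Whether this happens depends on the sign of the first term omitted from the centring.

### 1.2 Background

Bickel and Sarkar (2016) and Lei (2016) developed Tracy–Widom tests for dense block models. SMT rests on Lee and Schnelli (2018), who proved a Tracy–Widom limit around $2+1/\mu$ for $\mu\ge N^{1/3+\delta}$.

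Below $N^{1/3}$, Huang, Landon and Yau (2020) and He and Knowles (2021) found Gaussian fluctuations driven by the number of edges. He and Knowles also observed that scaling by the observed degree removes them to leading order. Lee (2021) introduced further random corrections, and Huang and Yau (2022) proved a Tracy–Widom limit around a random edge at every polynomial degree. These works define the edge through a recursively constructed polynomial. The most precise explicit formula we know of is $2+\mu^{-1}-\frac54\mu^{-2}$, in Corollary 1.5 of the arXiv version of Huang, Landon and Yau. It would make SMT conservative.

A separate literature counts walks on trees to study the limiting spectral measure (Bauer and Golinelli, 2001). Enriquez and Ménard (2016) found that a dilation regularizes the expansion of its moments in $t=1/\mu$. Hainzl and de Panafieu (2024) carried this to fifth order. The square of their dilation begins $1+t+t^2+4t^3$, which agrees with $(L/2)^2$ for our series $L$. The first coefficients have thus appeared before, in results about moments that do not locate an eigenvalue.

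Our contributions are as follows. i) We identify the deterministic part of the second eigenvalue to all orders at polynomial degrees up to $N^{1/2}$. Its second coefficient is $+\frac34$. ii) We prove that the series has no zero coefficient and find its exact rate of divergence. iii) We prove that the SMT block test fails throughout $1\le\mu=o(N^{1/3})$, and find its limit law at the threshold. iv) We determine how far recentring can repair it.

Section 2 gives the set-up, Section 3 states the results, and Section 4 is a discussion. The proofs are in the Supplement at the end.

## 2. Preliminaries

### 2.1 Stochastic Block Model and the Sequential Test

A stochastic block model (SBM) divides $n$ nodes into $K$ communities. Edges are independent, with probabilities that depend only on the communities of their endpoints. A community of size $N$ with edge probability $p$ induces an Erdős–Rényi graph without loops. Let $A$ be its adjacency matrix, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Put
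$$\mu=Np,\qquad t=1/\mu,\qquad \sigma^2=Np(1-p),\qquad \hat p=\frac{\sum_{i\ne j}A_{ij}}{N(N-1)},$$
and define $\hat\mu,\hat\sigma$ by substituting $\hat p$ for $p$. Using $N^2$ as the denominator changes none of our results. The block statistic is
$$\Lambda=\lambda_2(A)/\hat\sigma,\qquad T=N^{2/3}\left(\Lambda-2-1/\hat\mu\right).$$

For $k=1,2,\dots$, SMT fits $k$ blocks. It stops when every block has $T$ at most the $(1-\alpha)$-quantile of the Tracy–Widom law $TW_1$. The stopping value is $\hat K$.

### 2.2 Main Idea

The graph is locally a Poisson branching tree. The resolvent $g$ at the root satisfies the standard recursion $g=(z-t\sum_i g_i)^{-1}$, where the sum has a Poisson$(\mu)$ number of independent copies of $g$ (see Bordenave and Lelarge, 2010). Write
$$m_j=Eg^j,\qquad u=(z-m_1)^{-1},\qquad \xi=t\sum_i g_i-m_1.$$
Then $g=u/(1-u\xi)$, and $\xi$ is centred with $j$th cumulant $t^{j-1}m_j$ for $j\ge2$. Expanding formally gives
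$$m_j=u^j+\sum_{r\ge2}\binom{j+r-1}{r}u^{j+r}\sum_{\pi\in\Pi_r}\prod_{B\in\pi}t^{|B|-1}m_{|B|},\tag{1}$$
where $\Pi_r$ is the set of partitions of $\{1,\dots,r\}$ without singletons.

We take (1) as the definition of formal power series $m_j$ in $t$. A partition contributes at least $r/2$ powers of $t$, so (1) determines the series order by order. By induction, the coefficient of $t^a$ in $m_j$ is $u^j$ times an even polynomial of degree at most $4a$ with nonnegative integer coefficients. Define
$$Z(u)=\frac1u+m_1=\frac1u+u+\sum_{a\ge1}t^aP_a(u).$$
The spectral edge should be the critical value of $z=Z(u)$.

**Definition 2.1 (Edge series).** Let $u_c=1+O(t)$ be the unique formal series of this form with $Z'(u_c)=0$. Set
$$L(t)=Z(u_c)=2+\sum_{k\ge1}\ell_kt^k,$$
and let $L_r$ be its truncation after $t^r$.

### 2.3 Eigenvalues of Erdős–Rényi Graphs

Let $m(z)=\int(z-x)^{-1}\rho(dx)$ for a compactly supported symmetric probability measure $\rho$. Its even free cumulants $\kappa_j$ are defined by $zm=1+\sum_{j\ge1}\kappa_jm^{2j}$. By Lagrange inversion,
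$$\int x^{2k}\,d\rho=\frac1{2k+1}[y^k]\Big(1+\sum_j\kappa_jy^j\Big)^{2k+1}.\tag{2}$$
So the first $J$ even moments and $(\kappa_1,\dots,\kappa_J)$ are polynomial functions of each other.

For $\kappa\in\mathbb R^J$ near $(1,0,\dots,0)$, let $\Phi_J(\kappa)$ be the critical value of $1/m+\sum_{j\le J}\kappa_jm^{2j-1}$ near $m=1$. This function is analytic, and all its first partial derivatives equal $1$ at $(1,0,\dots,0)$.

Let $D$ be a diagonal matrix of Bernoulli$(p)$ entries, independent of each other and of $A$. Put $\mathbf e=N^{-1/2}(1,\dots,1)^\top$ and
$$H=(A+D-\mu\,\mathbf e\mathbf e^\top)/\sigma .$$
Write $U\prec V$ if $P(|U|>N^\epsilon V)=O(N^{-C})$ for all $\epsilon,C>0$. We use the following results.

**Theorem 2.2 (Huang and Yau, 2022).** *Fix $\delta>0$ and let $N^\delta\le\mu\le N^{1/2}$. There are an integer $J_0$ and a random symmetric probability measure $\tilde\rho$, with support $[-\mathcal L,\mathcal L]$, such that:*

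1. *its free cumulants $\tilde\kappa_j$ vanish for $j>J_0$, and $(\tilde\kappa_1,\dots,\tilde\kappa_{J_0})\to(1,0,\dots,0)$ in probability;*
2. *its classical eigenvalue locations ($N$-quantiles) $\gamma_i$ satisfy $|\lambda_i(H)-\gamma_i|\prec N^{-2/3}\min(i,N+1-i)^{-1/3}$ for all $i$;*
3. *$N^{2/3}(\lambda_1(H)-\mathcal L)\xrightarrow{D}TW_1$.*

The first item restates their polynomial equation for the Stieltjes transform. We need no formula for its coefficients.

**Theorem 2.3 (Delocalization).** *In the same range, the top unit eigenvector $\mathbf v$ of $H$ satisfies $\|\mathbf v\|_\infty^2\prec N^{-1}$ and $\langle\mathbf v,\mathbf e\rangle^2\prec N^{-1}$.*

The first bound is due to Erdős, Knowles, Yau and Yin (2013). The second is the isotropic delocalization given by the local law of He, Huang and Wang (2025).

## 3. Main Results

### 3.1 Asymptotic Null Distribution

**Theorem 3.1 (Edge series).** *We have $\ell_1=1$, $\ell_2=\frac34$ and $\ell_3=\frac{29}8$. Every $\ell_k$ is a nonzero rational number, and*
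$$\limsup_{k\to\infty}\left(\frac{|\ell_k|}{k!}\right)^{1/k}=\frac1{\log4-1}.$$

*Proof.* See Supplements S.1 and S.2.

The same constant appears in the degree $\log N/(\log4-1)$ below which nodes of degree above $2\mu$ create outlying eigenvalues (Alt, Ducatez and Knowles, 2021; Tikhomirov and Youssef, 2021). In our proof too, the divergence comes from walks on a single star.

**Theorem 3.2 (Asymptotic null distribution).** *Fix $\delta>0$ and an integer $r\ge1$, and let $N^\delta\le\mu\le N^{1/2}$. Then*
$$\Lambda=L_r(1/\hat\mu)+\frac{\ell_{r+1}+o(1)}{\mu^{r+1}}+\frac{\tau_N}{N^{2/3}}+\frac{\sqrt8\,\zeta_N}{\mu\sqrt N},\tag{3}$$
*where the $o(1)$ is deterministic, $\tau_N\xrightarrow{D}TW_1$ and $\zeta_N\xrightarrow{D}\mathcal N(0,1)$.*

*Proof.* See Supplement S.3.

The proof recovers the random edge $\mathcal L$ from finitely many traces of $H$, which can be computed by counting walks. The variable $\zeta_N$ measures the fluctuation of the empirical variance of the degrees.

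### 3.2 Asymptotic Size

**Theorem 3.3 (Sharp sparsity threshold).**

1. *If $1\le\mu=o(N^{1/3})$, then $P\big(T\ge N^{2/3}/(2\mu^2)\big)\to1$. In particular, the size of the block test tends to one at every fixed nominal level.*
2. *If $\mu/N^{1/3}\to c\in(0,\infty)$, then $T\xrightarrow{D}TW_1+3/(4c^2)$.*

*Proof.* See Supplement S.4.

Theorem 2.2 does not reach degrees $N^{o(1)}$, so there we use a separate convexity argument.

The second part shows that the endpoint $p\asymp N^{-2/3}$, which Theorem 3.1 of Jha, Li and Barnett (2025) allows, must be excluded. The $0.95$ and $0.90$ quantiles of $TW_1$ are about $0.98$ and $0.45$. At $p=N^{-2/3}$, a nominal 5% test therefore has limiting size above 10%.

**Corollary 3.4 (Inconsistency of $\hat K$).** *Suppose that the labels fitted at $k=K$ are correct with probability tending to one. Suppose also that some community has $N\to\infty$ and $1\le\mu=o(N^{1/3})$. Then $P(\hat K=K)\to0$ at every fixed level, and more generally for any critical values that are $o(N^{2/3}/\mu^2)$.*

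*For communities of size $\asymp n/K$ with edge probability $\asymp n^{-\gamma}$, where $0<\gamma<1$, the degree condition holds whenever*
$$n^{1-3\gamma/2}\ll K\ll n^{1-\gamma}.$$

*Proof.* By Theorem 3.3, that community causes a rejection at $k=K$. In the balanced case, $\mu\asymp n^{1-\gamma}/K$ and $\mu/N^{1/3}\asymp(n^{1-3\gamma/2}/K)^{2/3}$. ∎

For $\gamma>2/3$ this includes bounded $K$. If $\mu\le N^{1/3-\delta}$ and $K$ is at most polynomial in $N$, it also covers the Bonferroni level $\alpha/K$ of Jha, Li and Barnett (2025).

The failure occurs even in easy instances. Suppose there are no edges between communities and each has $\mu\ge2\log n$. Then, with probability tending to one, the communities are the connected components.

### 3.3 Limits of Recentring

**Corollary 3.5.** *Fix $\delta>0$ and let $N^\delta\le\mu\le N^{1/2}$.*

1. *If $\mu/N^{1/6}\to\infty$, then*
$$N^{2/3}\Big(\Lambda-2-\frac1{\hat\mu}-\frac3{4\hat\mu^2}-\frac{29}{8\hat\mu^3}\Big)\xrightarrow{D}TW_1.$$
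2. *If $\mu=o(N^{1/6})$, there are no functions $b_N$ for which $N^{2/3}(\Lambda-b_N(\hat p))$ is tight. For each fixed $r\ge1$, we then have $\mu\sqrt{N/8}\,(\Lambda-L_r(1/\hat\mu))\xrightarrow{D}\mathcal N(0,1)$ if and only if $\mu^r/\sqrt N\to\infty$.*
3. *For every real function $b$ analytic at $0$, there are an integer $k\ge0$ and $c\ne0$, depending only on $b$, such that $\mu^k(\Lambda-b(1/\hat\mu))\to c$ in probability whenever $\mu^k=o(\sqrt N)$.*
4. *Let $\hat\kappa$ be obtained through (2) from the first $J_0$ even spectral moments of $(A-\hat\mu\,\mathbf e\mathbf e^\top)/\hat\sigma$. Then $N^{2/3}(\Lambda-\Phi_{J_0}(\hat\kappa))\xrightarrow{D}TW_1$.*

*Proof.* See Supplement S.5.

Two extra terms thus move the threshold from $N^{1/3}$ to $N^{1/6}$, and no centring based on $\hat p$ lowers that exponent. By the third part, the bias of any fixed analytic formula exceeds the fluctuations at small polynomial degrees. The fourth part is a computable form of the theorem of Huang and Yau. It shows that higher traces remove both obstructions.

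### 3.4 Comparison with Existing Results

Corollary 1.5 in the arXiv version of Huang, Landon and Yau (2020) asserts a Gaussian limit for
$$\sqrt N\Big(\lambda_2(A)-\sqrt\mu\big(2+\mu^{-1}-\tfrac54\mu^{-2}\big)\Big),\qquad N^{2/9+\delta}\le\mu\le N^{1/3-\delta}.$$
By Theorem 3.2, this quantity is $(2+o_P(1))(N/\mu^3)^{1/2}$, which diverges.

The discrepancy can be checked by hand. The first four even moments on the Poisson tree are
$$1,\qquad 2+t,\qquad 5+6t+t^2,\qquad 14+28t+14t^2+t^3.$$
By (2), $\kappa_2=t$, $\kappa_3=t^2$ and $\kappa_4=2t^2+t^3$. The polynomial displayed in their Remark 2.4 omits the term $2t^2m^8$, and restoring it turns $-\frac54$ into $\frac34$. Their rigidity and universality theorems define the edge implicitly, and we do not dispute them.

## 4. Discussion

The sparsity condition of SMT cannot be weakened for its test statistic. With correct labels at $k=K$ and balanced communities of diverging degree, the fixed-level procedure cannot count more than order $n^{1-3\gamma/2}$ communities. This is a limit on the procedure, and other estimators can succeed beyond it.

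We have studied only the null side. We do not claim that the exponent $(1-3\gamma)/(4-3\gamma)$ of Jha, Li and Barnett can be raised to $1-3\gamma/2$, since that also requires power against underfitting and recovery of the labels. We leave open the joint law of $\tau_N$ and $\zeta_N$, which matters at $\mu\asymp N^{1/6}$, and whether every $\ell_k$ is positive.

## Supplement: Proofs

### S.1 The coefficients

**First terms.** Iterating (1) gives
$$m_3=u^3+6tu^7+O(t^2),\qquad m_2=u^2+3tu^6+t^2(4u^8+24u^{10})+O(t^3),$$
$$P_1=u^5,\qquad P_2=u^7+6u^9,\qquad P_3=u^9+20u^{11}+57u^{13}.$$
Hence $u_c=1-\frac52t+O(t^2)$. By stationarity, $L=Z(1-\frac52t)+O(t^4)$, so
$$\ell_1=1,\qquad \ell_2=\tfrac{25}4-\tfrac{25}2+7=\tfrac34,\qquad \ell_3=\tfrac{125}8+\tfrac{125}2-\tfrac{305}2+78=\tfrac{29}8.$$

**Relation to walks.** A *shape* is a closed walk up to relabelling of its vertices. Let $M_k(t)$ be the sum of $t^{k-e}$ over shapes of length $2k$ that span a tree, where $e$ is the number of edges of that tree.

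Such a tree has on average $\mu^e$ rooted embeddings in the Poisson tree. So $m=\sum_kM_k(t)z^{-2k-1}$ equals $Eg$, with $g$ read as a formal series in $1/z$. The derivation of (1) is valid for such series, and (1) also determines its solution order by order in $u$. Thus $m=m_1(u)$ and $z=Z(u)$.

Let $\kappa_j(t)$ correspond to the moments $M_k(t)$ through (2). Then
$$1+\sum_j\kappa_j(t)m^{2j}=zm=m^2+m/u.$$
Consider series $1+\sum_{a\ge1}t^ap_a(u)$, where $p_a$ is an even integer polynomial of degree at most $4a$ that is divisible by $u^4$. This class is closed under products, under reciprocals, and under replacing $u$ by $u$ times a member of the class. It contains $m/u$. Solving for $u$ by iteration shows that $m/u$ has the same form as a function of $m$. Therefore
$$\kappa_1=1,\qquad \kappa_j(t)\in t^{\lceil j/2\rceil}\mathbb Z[t]\quad(j\ge2).$$
The change of variable from $u$ to $m$ preserves critical values. So $L$ is the formal critical value of $1/m+\sum_j\kappa_j(t)m^{2j-1}$, and
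$$\Phi_J(\kappa(t))=L_R(t)+O(t^{R+1})\qquad\text{for }J\ge2R.\tag{4}$$

**Nonvanishing.** Put $y=m^2$ and $Q(y)=\sum_j\kappa_jy^j$. The critical equation is $1+Q(y)=2yQ'(y)$, that is,
$$y=1-\sum_{j\ge2}(2j-1)\kappa_jy^j.$$
Its solution lies in $1+t\mathbb Z[[t]]$. Hence
$$L^2/4=yQ'(y)^2=1+f,\qquad f=t+O(t^2)\in\mathbb Z[[t]],$$
and $\ell_k=2\sum_{j=1}^k\binom{1/2}j[t^k]f^j$.

The 2-adic valuation of $\binom{1/2}j$ is that of $1/(2^jj!)$, which strictly decreases in $j$. Since $[t^k]f^k=1$, the term $j=k$ has strictly smaller valuation than every other term. So $\ell_k\neq0$.

### S.2 The rate of divergence

Put $s=\log4-1$, $\theta=\log2$ and $\psi=e^\theta-1-\theta$. Note that $s+\psi=\theta$. For $f=\sum f_kt^k$ and an integer $q\ge0$, define the Gevrey-type norm
$$\|f\|_q=\sum_k|f_k|\,s^k\frac{q!}{(q+k)!}.$$
Comparing weights gives four properties.

- (a) $\|fg\|_q\le\|f\|_q\|g\|_q$.
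- (b) $\|t^af\|_q=s^a\frac{q!}{(q+a)!}\|f\|_{q+a}$.
- (c) If $f_0=0$, then $(q+1)\|f\|_q$ is nonincreasing in $q$.
- (d) If $t^q$ divides $f$ and $g$, then $\|fg\|_0\le\binom{2q}q\|f\|_q\|g\|_q$.

For (d), use $(q+i)!\,(q+j)!\le(2q)!\,(i+j)!$ when $i,j\ge q$.

**Step 1: an upper bound at $u=1$.** We claim that there is $q_0\ge1$ such that, at $u=1$,
$$\|m_j-1\|_q\le\frac{3^j}{q+1}\qquad\text{for all }j\ge1,\ q\ge q_0+j.\tag{5}$$
The iterates of (1), started from $m_j=1$, stabilize coefficientwise. It therefore suffices to show that one iteration preserves (5).

A partition in $\Pi_r$ with $b$ blocks carries $t^a$, where $a=r-b\ge b$. Its blocks have size at most $a+1$, so (5) applies to each of them with index $q+a$. Evaluating the exponential generating function of partitions at $\theta$ gives
$$\sum_{\pi\in\Pi_r,\,|\pi|=b}\ \prod_{B\in\pi}\|m_{|B|}\|_{q+a}\le\frac{r!}{b!\,\theta^r}\Big(\psi+\frac{e^{3\theta}}{q+a+1}\Big)^b\le C\,\frac{r!\,\psi^b}{b!\,\theta^r},$$
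with $C=e^{8/\psi}$. By (a) and (b), the terms of (1) with given $r$ and $b$ have norm at most
$$C\binom{j+r-1}r\binom{q+a}a^{-1}\cdot\binom rb\Big(\frac s\theta\Big)^a\Big(\frac\psi\theta\Big)^b.$$

The factor after the dot sums over $b$ to at most $1$, because $s+\psi=\theta$. In the factor before it we may replace $a$ by its lower bound $a'=\lceil r/2\rceil$. Also $\binom{j+r-1}r\le2^{j-1}\binom{j+a'-1}{a'}$. The terms with $r\ge3$ therefore total at most
$$C2^j\sum_{a'\ge2}\frac{j(j+1)\cdots(j+a'-1)}{(q+1)\cdots(q+a')}=\frac{C2^jj(j+1)}{(q+1)(q-j)}\le\frac{C2^jj(j+1)(j+2)}{(q+1)^2},$$
where the sum telescopes. The term $r=2$ has norm at most $\binom{j+1}2\frac{s}{q+1}\big(1+\frac9{q+2}\big)$. For large $q_0$, both bounds are at most $3^j/(2(q+1))$, uniformly in $j$. This proves (5).

Taking $j=1$ gives $P_a(1)\le C'(a+q_0+1)!\,s^{-a}$. In particular, for all large $q$,
$$\sum_aa^2P_a(1)\,s^a\frac{q!}{(q+a)!}<\infty.\tag{6}$$

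**Step 2: an upper bound for $L$.** The series $u_c$ is the coefficientwise limit of the iteration
$$u\mapsto(1+W(u))^{-1/2},\qquad W(u)=\sum_at^aP_a'(u),$$
started at $1$. Suppose that $u(0)=1$ and $\|u-1\|_q\le2/(q+1)$. By (a)–(c),
$$(q+1)\|W(u)\|_q\le\sum_{a\ge1}(4a+1)P_a(1)\,s^a\frac{(q+1)!}{(q+a)!}\Big(1+\frac2{q+a+1}\Big)^{4a}.$$
By (6) and dominated convergence, the right side tends to $5s<2$ as $q\to\infty$.

Fix a large $q$. Then $\|(1+W)^{-1/2}-1\|_q\le\|W\|_q\le2/(q+1)$, so the iteration preserves the assumed bound. Hence $\|u_c-1\|_q\le2/(q+1)$. The same estimate bounds $\|Z(u)\|_q$ and $\|Z''(u)\|_q$ uniformly over all such $u$. In particular $\|L\|_q<\infty$, so the upper limit in Theorem 3.1 is at most $1/s$.

**Step 3: the contribution of stars.** Replace every $m_{|B|}$ in (1) by its constant term. This shows that $P_a(1)$ is at least the total number of partitions $\pi\in\Pi_r$, over all $r$, with $r-|\pi|=a$. For $0\le x<s$,
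$$1+\sum_{a\ge1}P_a(1)\frac{x^a}{a!}\ge\sum_{b\ge0}\frac1{b!}\frac{d^b}{dx^b}(e^x-1-x)^b=\frac1{2-e^{\vartheta(x)}}.\tag{7}$$
Here $\vartheta(x)\in[0,\log2)$ solves $x=1+2\vartheta-e^\vartheta$. The equality is Lagrange's formula for $\vartheta'(x)$. It holds on all of $[0,s)$ by analyticity, since Step 1 gives convergence there. As $x\uparrow s$, we have $\vartheta(x)\uparrow\log2$, and (7) tends to infinity.

**Step 4: substituting $u_c$ does not cancel the divergence.** Write $\mathcal Bf(x)=\sum f_kx^k/k!$ for the Borel transform. Let $v$ be the truncation of $u_c$ after $t^q$, and let $y=u_c-v$. Since $Z'(u_c)=0$,
$$Z(v)-L=y^2\int_0^1(1-\lambda)\,Z''(u_c-\lambda y)\,d\lambda.$$
The integral has finite $\|\cdot\|_q$ norm by Step 2. By (a) and (d), $\|Z(v)-L\|_0<\infty$. Hence $\mathcal B(Z(v)-L)$ is bounded on $[0,s]$.

The Borel transforms of $1/v+v$ and of each single term $t^aP_a(v)$ are entire. For $1\le d\le4a+1$,
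$$\mathcal B(t^av^d)(x)=\frac{x^a}{a!}\sum_{j\ge0}\frac{x^j\,[t^j]v^d}{(a+1)\cdots(a+j)}.$$
The coefficients of the polynomial $v$ are dominated by those of $e^{C_1t}$ for some $C_1$. So the $j$th summand is at most $(4C_1s)^j/j!$ in absolute value. For fixed $j\ge1$,
$$[t^j]v^d=\frac{(-5d/2)^j}{j!}+O(d^{j-1}).$$
The sum over $j$ is therefore $\exp(-5dx/(2a))+o(1)$ as $a\to\infty$, uniformly in $d$ and in $x\in[0,s]$. It is bounded below by some $c>0$ for all $a\ge a_0$.

Since $P_a$ has nonnegative coefficients,
$$\mathcal BL(x)\ge c\sum_{a\ge a_0}P_a(1)\frac{x^a}{a!}-O(1)\qquad(0\le x<s).$$
The rearrangement is justified by absolute convergence. By (7), $\mathcal BL(x)\to\infty$ as $x\uparrow s$. The radius of convergence of $\mathcal BL$ is thus exactly $s$, which completes the proof of Theorem 3.1. ∎

### S.3 Proof of Theorem 3.2

Put $\varepsilon_N=t^{3/2}N^{-1/2}+N^{-0.7}$ and
$$X=\frac1N\sum_{i\ne j}\Big(H_{ij}^2-\frac1N\Big),\qquad Y=\frac1N\sum_{i,j,l\text{ distinct}}\Big(H_{ij}^2-\frac1N\Big)\Big(H_{il}^2-\frac1N\Big).$$
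The variables $\chi_{ij}=\sqrt NH_{ij}$, $i\le j$, are independent and standardized, and
$$H_{ij}^2-\frac1N=\frac{1-2p}{\sigma\sqrt N}\,\chi_{ij}.$$
Hence $EX^2\sim2t/N$ and $EY^2\sim2t^2/N$. Up to scale, $Y$ is the sum of $\chi_e\chi_f$ over paths with two edges $e,f$. This sum is asymptotically normal when $p\to0$ and $Np^{2/3}\to\infty$ (Janson, Łuczak and Ruciński, 2000, Section 6.4).

**Step 1: from $A$ to $H$.** We have $A/\sigma=H+(\mu/\sigma)\mathbf e\mathbf e^\top-D/\sigma$, so interlacing gives $\lambda_2(A)/\sigma\le\lambda_1(H)$.

Conversely, let $\mathbf x=a\mathbf v+b\mathbf e$ be a unit vector. With probability tending to one, $\|H\|\le5/2$ and $a,b=O(1)$, uniformly in $\mathbf x$. Then
$$\mathbf x^\top(H-\lambda_1(H))\mathbf x\ge-5b^2\ge-10\langle\mathbf x,\mathbf e\rangle^2-10a^2\langle\mathbf v,\mathbf e\rangle^2.$$
The first term on the right is absorbed by $(\mu/\sigma)\langle\mathbf x,\mathbf e\rangle^2$. By Theorem 2.3, the second is $\prec1/N$, and $\mathbf x^\top D\mathbf x/\sigma\prec\sqrt\mu/N\le N^{-3/4}$. The max–min principle gives
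$$\lambda_2(A)/\sigma=\lambda_1(H)+O_P(N^{-0.7}).\tag{8}$$

**Step 2: traces.** For fixed $k$, we claim that
$$\frac1N\operatorname{Tr}H^{2k}=M_k(t)+\binom{2k}{k-1}X+2\binom{2k}{k-2}Y+O_P(\varepsilon_N).\tag{9}$$
Let $\alpha_j=EH_{12}^j$. Then $\alpha_1=0$ and $|\alpha_j|\le N^{-1}\sigma^{2-j}$ for $j\ge2$. Each entry takes two values, so
$$H_e^j=\alpha_j+\sqrt N\alpha_{j+1}\chi_e.$$

Expand the trace over shapes and insert this identity for each edge. Consider a shape whose graph has $v$ vertices, $w$ edges (loops included) and cycle rank $g=w-v+1$. Suppose it traverses edge $e$ exactly $j_e$ times. Let $F$ be the set of edges at which the $\chi$-term is chosen. Say that $F$ has $f$ edges, $v_F$ vertices, $c_F$ components and cycle rank $g_F=f-v_F+c_F\le g$.

The resulting term vanishes unless $j_e\ge2$ outside $F$. Distinct squarefree monomials in $\chi$ are orthonormal, so its $L^2$ norm is at most a constant times
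$$N^{-1}N^{v-v_F/2}N^{-w+f/2}\,t^{\omega}=N^{-g+g_F/2-c_F/2}\,t^\omega,$$
where
$$\omega=\sum_{e\notin F}\frac{j_e-2}2+\sum_{e\in F}\frac{j_e-1}2\ge0.$$
This is $O(1/N)$ unless the graph is a tree and $c_F\le1$.

On a tree every $j_e$ is even. The terms with $F=\emptyset$ sum to $M_k(t)+O(1/N)$, because $N\alpha_{2j}=t^{j-1}+O(1/N)$. For $F\neq\emptyset$, the terms with $\omega\ge3/2$ are $O_P(\varepsilon_N)$. In the remaining terms every $j_e$ equals $2$, so the shape is a rooted plane tree, and $F$ is one edge or two adjacent edges. These contribute $X$ and $Y$ respectively, up to factors $1+O(1/N)$.

It remains to count them. The plane trees with $k$ edges have $\binom{2k}{k-1}$ edges in total. Exactly $\frac jk\binom{2k-j-1}{k-1}$ of these trees have root degree $j$. By rerooting, the total number of vertices of degree $j$ is $2\binom{2k-j-1}{k-1}$. The number of adjacent pairs of edges is therefore
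$$\sum_j2\binom j2\binom{2k-j-1}{k-1}=2\binom{2k}{k-2}.$$
This proves (9).

**Step 3: the edge.** Choose an integer $R>\max(r,1/\delta)$ and $J\ge\max(J_0,2R)$. Summing the rigidity bound of Theorem 2.2 over $i$ gives
$$\frac1N\operatorname{Tr}H^{2k}-\int x^{2k}\,d\tilde\rho\prec\frac1N.\tag{10}$$
At $(1,0,\dots,0)$, the derivative of (2) in $\kappa_j$ is $\binom{2k}{k-j}$. At $\kappa(t)$ it differs from this by $O(t)$. Also $t|X|+t|Y|+X^2+Y^2=O_P(\varepsilon_N)$. Inverting (2) and using (9) and (10), we obtain
$$\tilde\kappa=\kappa(t)+(X,2Y,0,\dots,0)+O_P(\varepsilon_N)\qquad\text{in }\mathbb R^J.$$

With probability tending to one, $\mathcal L=\Phi_J(\tilde\kappa)$. Indeed, the branch $m\sim1/z$ of $z=1/m+\sum\tilde\kappa_jm^{2j-1}$ is real analytic for $z>\Phi_J(\tilde\kappa)$ and has a square-root singularity at that point. By (4),
$$\mathcal L=L_R(t)+X+2Y+O_P(\varepsilon_N).$$

**Step 4: estimating $p$.** Direct expansion gives $\hat\sigma^2/\sigma^2=1+X+O_P(1/N)$. Dividing (8) by $\hat\sigma/\sigma$ cancels $X$:
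$$\Lambda=L_R(t)+2Y+(\lambda_1(H)-\mathcal L)+O_P(\varepsilon_N).\tag{11}$$
Finally, $1/\hat\mu-t=O_P(t^{3/2}N^{-1/2})$. Absorb the error $t^{3/2}N^{-1/2}$ into $\zeta_N$ and the error $N^{-0.7}$ into $\tau_N$. This gives (3). ∎

### S.4 Proof of Theorem 3.3

**Proposition S.1.** *There are absolute constants $c_0,C>0$ such that, if $\mu\to\infty$ and $\mu\le N^{c_0}$, then with probability tending to one*
$$\lambda_2(A)/\sqrt\mu\ge2+t+\tfrac34t^2-Ct^3.$$

*Proof.* The convex function
$$F(u)=1/u+u+tu^5+t^2(u^7+6u^9),\qquad u>0,$$
has minimum $2+t+\frac34t^2+O(t^3)$, by the computation in S.1. Put $\eta=t^3$, $z=\min F-\eta$ and $B=A/\sqrt\mu$. We show that $\lambda_2(B)>z-\eta$ with probability tending to one.

**A regularized resolvent.** Let $\phi(\lambda)=1/(z-\lambda)$ for $|z-\lambda|\ge\eta$, and interpolate linearly in between. Then $|\phi|\le\eta^{-1}$ and $\phi$ is $\eta^{-2}$-Lipschitz. Consequently, for symmetric matrices,
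$$\|\phi(B)-\phi(B')\|_{HS}\le\eta^{-2}\|B-B'\|_{HS}.\tag{12}$$
A superscript $(x)$ or $(xy)$ means that those rows and columns of $B$ are set to zero. Define
$$G=\phi(B),\qquad G^{(x)}=\phi(B^{(x)}),\qquad g_j=\frac1N\sum_iG_{ii}^j,\qquad S_x=t\sum_{i,j}A_{xi}A_{xj}G^{(x)}_{ij},$$
and define $G^{(xy)}$ likewise.

Write $\epsilon$ for any quantity that is $O(N^{-1/2+Cc_0})$ with $C$ absolute. All degrees are at most $N^{2c_0}$ outside an event of superpolynomially small probability. That event is negligible in the expectations below, since all variables are polynomially bounded. Off that event, $S_x$ and $g_1,\dots,g_5$ are $O(N^{Cc_0})$.

**Moments of $S_x$.** For $x=1,2$, let $S_x'=t\sum_{i>2}A_{xi}G^{(12)}_{ii}$. Row 1 of $A$ is independent of $(G^{(1)},G^{(12)})$, so
$$E|S_1-S_1'|\le tp^2E\sum_{i\ne j}|G^{(1)}_{ij}|+tp\,E\sum_i|G^{(1)}_{ii}-G^{(12)}_{ii}|+\frac{tp}\eta=\epsilon.$$
Here we used Cauchy–Schwarz, $\|G^{(1)}\|_{HS}\le\sqrt N/\eta$ and (12).

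Given $B^{(12)}$, the variables $S_1'$ and $S_2'$ are independent. By (12), their $j$th conditional cumulant is $t^{j-1}g_j+\epsilon$ for $j\le5$. Let $Q_r$ be the $r$th moment polynomial evaluated at the cumulants $t^{j-1}g_j$. It follows that
$$E[(S_1^r-Q_r)(S_2^r-Q_r)]=\epsilon\qquad(r\le5).$$
By exchangeability, $E(N^{-1}\sum_xS_x^r-Q_r)^2=\epsilon$.

Put $\xi_x=S_x-g_1$ and take $c_0$ small. With probability tending to one, the averages over $x$ of $\xi_x,\dots,\xi_x^5$ equal
$$0,\qquad tg_2,\qquad t^2g_3,\qquad t^3g_4+3t^2g_2^2,\qquad t^4g_5+10t^3g_2g_3,\tag{13}$$
up to $O(N^{-1/5})$. The largest adjacency eigenvalue is at least the average degree. So we may also assume that $\lambda_1(B)$ and every $\lambda_1(B^{(x)})$ exceed $z+1$.

**Convexity.** Suppose that these events hold and that $\lambda_2(B)\le z-\eta$. By interlacing, $G$ and all $G^{(x)}$ are then true resolvents at $z$. Schur's formula gives
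$$1/G_{xx}=z-g_1-\xi_x.$$
If $\mathbf w$ is the top unit eigenvector of $B$, then
$$G_{xx}\ge\frac{1-w_x^2}{z+N^{2c_0}}-w_x^2.$$
So $0<G_{xx}\le1/\eta$ for all but $O(N^{2c_0})$ nodes. The exceptional nodes contribute only $\epsilon$ to each average below. Averaging Schur's formula shows that $z-g_1\ge\eta/2$. Put $u=1/(z-g_1)$, so that $G_{xx}=u/(1-u\xi_x)$.

For $y<1$, the function $(1-y)^{-j}$ is at least each of its odd-degree Taylor polynomials at $0$. Apply this with degrees $1$, $3$ and $5$, average using (13), and discard nonnegative terms. Up to errors $O(N^{-1/5+Cc_0})$, we get successively
$$g_j\ge u^j\quad(j\le5),\qquad g_2\ge u^2+3tu^4g_2\ge u^2+3tu^6,$$
$$g_1\ge u+tu^3g_2+t^2u^4g_3+3t^2u^5g_2^2\ge u+tu^5+t^2(u^7+6u^9).$$
Therefore $z=1/u+g_1\ge\min F-O(N^{-1/5+Cc_0})$. For small $c_0$ the error is $o(\eta)$, which contradicts the definition of $z$. ∎

We now prove the first part of Theorem 3.3. By passing to subsequences, it suffices to treat three cases.

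- Suppose $\mu\ge1$ is bounded. For each fixed $k$, with probability tending to one the graph has two components that are stars with $k$ leaves (Erdős and Rényi, 1960). Then $\lambda_2(A)\ge\sqrt k$, so $\Lambda\to\infty$ in probability.
- Suppose $\mu\to\infty$ and $\mu\le N^{c_0}$. Apply Proposition S.1, noting that $\hat\sigma/\sqrt\mu$ and $\hat\mu/\mu$ are $1+o_P(t^2)$.
- Suppose $N^{c_0}\le\mu=o(N^{1/3})$. Apply (3) with $r=1$. Both fluctuation terms are $o_P(\mu^{-2})$.

For the second part, apply (3) with $r=1$. Then $N^{2/3}\mu^{-2}\to c^{-2}$, and the last term of (3) is $o_P(N^{-2/3})$. ∎

### S.5 Proof of Corollary 3.5

**Part 1** is (3) with $r=3$.

**Part 2.** By (3), the normalized statistic equals
$$\zeta_N+o_P(1)+(\ell_{r+1}+o(1))\sqrt{N/8}\,\mu^{-r}.$$
Since $\ell_{r+1}\ne0$, this gives the stated equivalence.

Suppose that $N^{2/3}(\Lambda-b_N(\hat p))$ is tight, and put $\bar Y=Y/\|Y\|_2$. Since $N^{-2/3}=o(\|Y\|_2)$, (11) gives functions $c_N$ with $\bar Y-c_N(\hat p)\to0$ in probability.

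Given $\hat p$, the off-diagonal edge variables are exchangeable. So for $e\neq f$, $E[\chi_e\chi_f\mid\hat p]$ is the average of $\chi_{e'}\chi_{f'}$ over all pairs $e'\ne f'$. This average has $L^2$ norm $O(N^{-2})$, whence $\|E[\bar Y\mid\hat p]\|_2=O(N^{-1/2})$. By Cauchy–Schwarz,
$$E[\bar Y\arctan\bar Y]=E[\bar Y\arctan c_N(\hat p)]+o(1)\to0.$$
But $\bar Y$ is asymptotically standard normal and bounded in $L^2$, so the left side has a positive limit. This is a contradiction.

**Part 3.** By Theorem 3.1, $L$ has radius of convergence zero. It therefore differs from the Taylor series of $b$, first at some order $k$. Apply (3) with $r=k+1$. Both fluctuation terms are $o_P(\mu^{-k})$.

**Part 4.** The matrices $(A-\hat\mu\,\mathbf e\mathbf e^\top)/\sigma$ and $H$ have operator norms $O_P(1)$ and differ by $O_P(\sqrt\mu)$ in trace norm. Their spectral moments thus differ by $O_P(N^{-3/4})$. Multiplying a matrix by $c$ near $1$ multiplies $\kappa_j$ by $c^{2j}$ and $\Phi_{J_0}$ by $c$. By (10),
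$$\Phi_{J_0}(\hat\kappa)=(\sigma/\hat\sigma)\,\mathcal L+O_P(N^{-3/4}).$$
The claim follows from (8) and Theorem 2.2. ∎
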